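# RANDOMIZED MINIMUM-KL STEERING: ELLIPSOIDS AND A JUMP IN THE CRITICAL BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed intervention before RMSNorm and a linear readout can realize the minimum-KL target of a score only if that score is affine in the readout rows. We ask whether this obstruction survives when the intervention is drawn at random from the same budget ball. If the rows are distinct and lie on an ellipsoid, it does not: every positive budget realizes all sufficiently small minimum-KL tilts of every score. At a small budget $r$, the attainable increase has order $r^k$, where $k$ is the polynomial degree of the score on the rows, and this law characterizes ellipsoids. For a Gaussian readout with $m$ tokens and width $d$, we then determine the least budget at which every score can be steered exactly. In logit units, it is zero below $m\sim d^2/4$ and jumps to $\log(m/d^{3/2})+O(\log\log d)$ above this size. With a zero normalization constant, the jump disappears and the leading term becomes $\log(m/d)$. Randomization therefore raises the vocabulary size that permits exact small-budget steering from linear to quadratic in the width.

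## 1 INTRODUCTION

Activation steering perturbs a hidden state in order to raise an output score. Among all next-token laws with a prescribed score increase, the one closest to the baseline in KL is an exponential tilt (Csiszár, 1975). Anonymous (2026) determine when a bounded intervention before a normalized linear readout realizes this *minimum-KL target*. Their first condition is that the centered score lie in the range of the centered readout. It fails in all twelve of their model–score pairs, and it can hold for every score only when $m\le d+1$.

That analysis fixes one activation, although the token itself is sampled. We could also sample the activation, keeping every draw within the budget. The emitted token then follows a mixture of softmax laws, and we ask whether this mixture can equal the target.

Two examples show that the answer depends on the readout. Suppose the four rows are $(Y,Z)\in\{-1,1\}^2$. The score $YZ$ is out of range, but

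$$\tfrac12\big(e^{\rho(Y+Z)}+e^{-\rho(Y+Z)}\big)\propto e^{\lambda YZ},\qquad \tanh\lambda=\tanh^2\rho,$$

so two small interventions realize its tilt. Suppose instead that one row is the midpoint of two others. By Cauchy–Schwarz, no mixture can raise the middle token while rescaling the outer two by a common smaller factor.

**Main result and consequences.** Ellipsoids separate these behaviors. For almost every readout, arbitrarily small budgets suffice for every score if and only if the rows lie on an ellipsoid. On an ellipsoid, the attainable increase has order $r^{\deg f}$, so the range condition is the degree-one case of a general law (Theorem 2). Without an ellipsoid, a positive budget can still succeed by using the higher-order terms of the exponential. Our main theorem computes this critical budget for Gaussian readouts. It jumps from zero to about $\frac12\log d$ as $m/d^2$ crosses $1/4$ (Theorem 4).

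**Relation to prior work.** Entesari et al. (2026) control the KL cost of pre-logit steering by a Fisher penalty, and Eshraghi et al. (2026) gate a steering vector at random. We study exact attainment over all randomizations within a budget. Mixtures of softmaxes are known to escape the rank limit of a single softmax (Yang et al., 2018). Representation results for mixtures of exponential families and mixed logit models allow unbounded parameters (Montúfar, 2010; Chang et al., 2024).

Local mixture models are closer to our setting (Anaya-Izquierdo & Marriott, 2007). In particular, an arc of a generic one-dimensional exponential family has a full-dimensional convex hull (Anaya-Izquierdo et al., 2012). Steering needs the stronger property that the baseline be interior to the hull. An ellipsoid through the rows gives a differential equation for the unnormalized likelihoods, and Le et al. (2026) use such equations to show that mixing measures are not identifiable.

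The $d^2/4$ threshold for fitting an ellipsoid to Gaussian points was conjectured by Saunderson et al. (2013). Following Bandeira & Maillard (2025), it was proved by Misiakiewicz & Wen (2026), de la Cerda et al. (2026), and Koehler & Sohn (2026). We use it as an input. Our contributions are its connection to steering, the degree law, and the critical budget when no ellipsoid exists. Our upper bound assigns one direction to each row and reweights these directions to offset row norms. This idea comes from identity-perturbation constructions for ellipsoid fitting (Kane & Diakonikolas, 2023).

## 2 THE BENCHMARK UNDER RANDOMIZED INTERVENTIONS

### 2.1 Activation model and minimum-KL target

We use the model of Anonymous (2026). Let $m,d\ge2$, let $W\in\mathbb R^{m\times d}$ have distinct rows $w_i$, and let $h_0\neq0$ be the baseline activation. Define

$$N_\varepsilon(h)=\frac{h}{\sqrt{\|h\|^2+\varepsilon}},\qquad p_h=\mathrm{softmax}(WN_\varepsilon(h)),\qquad \mathcal D_r=\{h:\|h-h_0\|\le r\}.$$

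Write $p_0=p_{h_0}$, $z_0=N_\varepsilon(h_0)$, and $\tau=\sqrt{\|h_0\|^2+\varepsilon}$. When $\varepsilon=0$, we require $r<\tau$. Unmarked norms are Euclidean or operator norms. Exponentials and ratios of vectors are taken entrywise.

Fix a nonconstant score $f\in\mathbb R^m$ and an increase $0<\Delta<\max_if_i-\mathbb E_{p_0}f$. The target is $q_\lambda\propto p_0e^{\lambda f}$, where $\lambda>0$ gives increase $\Delta$. Its cost is $\mathcal I(\Delta)=D_{\rm KL}(q_\lambda\|p_0)$. Every law $q$ with increase at least $\Delta$ satisfies the information-projection inequality

$$D_{\rm KL}(q\|p_0)-\mathcal I(\Delta)\ge D_{\rm KL}(q\|q_\lambda).\tag{1}$$

### 2.2 Attainable mixtures and the critical budget

A law is *attainable* if it equals $\int p_h\,d\mu(h)$ for a probability measure $\mu$ on $\mathcal D_r$. Attainable laws form a compact convex set, and finitely supported $\mu$ suffice by Carathéodory's theorem. Let $\overline{\mathcal K}_r(\Delta)$ be the least value of $D_{\rm KL}(q\|p_0)$ among attainable laws with increase at least $\Delta$, or $+\infty$ if there are none. By (1), $\overline{\mathcal K}_r(\Delta)=\mathcal I(\Delta)$ exactly when $q_\lambda$ is attainable.

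Set $\Theta_r=N_\varepsilon(\mathcal D_r)-z_0$ and

$$\mathcal L_r=\Big\{\int e^{W\theta}\,d\nu(\theta):\nu\text{ a finite nonnegative measure on }\Theta_r\Big\}.$$

With $\theta=N_\varepsilon(h)-z_0$, the ratio $p_h/p_0$ is a positive multiple of $e^{W\theta}$. Absorbing these multiples into the measure shows that a law $q$ is attainable exactly when $q/p_0\in\mathcal L_r$. In particular,

$$q_\lambda\text{ is attainable}\iff e^{\lambda f}\in\mathcal L_r.\tag{2}$$

Define

$$\lambda_r(f)=\sup\{\lambda\ge0:q_s\text{ is attainable for all }0\le s\le\lambda\}.$$

We call $r$ *universal* if $\lambda_r(f)>0$ for every score. The *critical budget* $r_*$ is the infimum of the universal budgets.

## 3 CAN RANDOMIZATION REMOVE THE RANGE OBSTRUCTION?

### 3.1 A certificate of failure

A *certificate* at budget $r$ is a nonzero $\gamma\in\mathbb R^m$ such that

$$\langle\gamma,\mathbf 1\rangle=0,\qquad\langle\gamma,e^{W\theta}\rangle\ge0\quad(\theta\in\Theta_r).\tag{3}$$

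**Lemma 1 (Universality or proportional excess).** *The following are equivalent: $r$ is universal; $\mathbf 1$ is interior to $\mathcal L_r$; no certificate exists. If they fail, there are a single-token indicator score and a constant $c>0$ with $\overline{\mathcal K}_r(\Delta)\ge(1+c)\mathcal I(\Delta)$ for every admissible $\Delta$.*

Thus every budget below $r_*$ fails on a lexical score, and its relative excess persists as the increase tends to zero. Appendix A.1 gives the proof.

### 3.2 Ellipsoids and the degree of a score

An *ellipsoid* is the zero set of $w^\top Qw+\langle a,w\rangle+b$ with $Q\succ0$. Let $\deg f$ be the least degree of a polynomial $P$ with $P(w_i)=f_i$ for all $i$. It is finite because the rows are distinct. The deterministic range condition says that $\deg f=1$.

**Theorem 2 (Ellipsoid criterion).** *Fix $\varepsilon>0$ and $h_0$, and let $r\downarrow0$.*

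1. *Every nonconstant score satisfies $\lambda_r(f)=O(r^{\deg f})$.*
2. *The two-sided estimate $\lambda_r(f)\asymp r^{\deg f}$ holds for every nonconstant score if and only if the rows lie on an ellipsoid. In that case $r_*=0$.*
3. *For Lebesgue-almost every $W$, we have $r_*=0$ only if the rows lie on an ellipsoid.*

The constants may depend on $W,f,h_0,\varepsilon$. Since $\Delta=\lambda\operatorname{Var}_{p_0}(f)+O(\lambda^2)$, the same orders apply to the score increase.

On an ellipsoid, there is a small nondegenerate noise that leaves the output law unchanged. Perturbing its density by a spherical harmonic of degree $k$ changes the output by the same harmonic, attenuated by $r^k$. Appendix A turns this into an exact construction and proves the converses.

**Proposition 3 (Number of steering vectors).** *Suppose that $\varepsilon,r>0$, the rows lie on an ellipsoid, and every score has degree at most two. Then every law sufficiently close to $p_0$ is attained by randomizing over $d+1$ activations. For any readout, this conclusion requires at least $m/(d+1)$ activations.*

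## 4 THE CRITICAL BUDGET OF A GAUSSIAN READOUT

Let the rows be independent $\mathcal N(0,I_d)$ vectors. Their norms are close to $\sqrt d$, so a small budget $r$ can change a logit by about $r\sqrt d/\tau$. We therefore set $\kappa_*=r_*\sqrt d/\tau$.

**Theorem 4 (A jump in the critical budget).** *Fix $0<\delta<1/4$, and let $d\to\infty$ with $d^{1+\delta}\le m\le d^{1/\delta}$. Let $h_0$ and $\varepsilon$ be deterministic, with arbitrary dependence on $d$. With probability tending to one:*

*(a) If $\varepsilon>0$ and $m\le(\frac14-\delta)d^2$, then $\kappa_*=0$.*

*(b) If $\varepsilon>0$ and $m\ge(\frac14+\delta)d^2$, then $\kappa_*=\log(m/d^{3/2})+O_\delta(\log\log d)$.*

*(c) If $\varepsilon=0$, then $\kappa_*=\log(m/d)+O_\delta(\log\log d)$.*

Part (a) follows from Theorem 2 and the ellipsoid fitting theorem, stated in Appendix B.1. In this regime, quadratics almost surely interpolate all data on the rows. Proposition 3 therefore applies, and its $d+1$ activations are optimal in order when $m\asymp d^2$.

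The scale in (b) has a simple interpretation. Steering along a token's own row, with either sign, multiplies its weight by about $e^\kappa/2$. Doing this for all $m$ rows also produces diffuse noise, which adds about $m\kappa^2\|w_i\|^2/(2d^2)$ to the weight of token $i$. Squared row norms fluctuate by order $\sqrt d$, so this side effect varies across tokens by order $m\kappa^2/d^{3/2}$. Exact steering becomes possible when $e^\kappa$ can offset that variation. Appendix C makes this construction exact, and Appendix B shows that no other randomization improves its leading order.

When $\varepsilon=0$, normalized activations lie on a sphere. Any noise then also shrinks the baseline logits, and no outward displacement can restore them. This side effect has order $m\kappa^2/d$, which accounts for (c).

## 5 EXTENSIONS AND SCOPE

**Tilts of a prescribed size.** Universality concerns sufficiently small increases. Let $\kappa(\eta)$ be the infimal budget, in the same units, that attains every tilt with $\|\lambda f\|_\infty\le\eta$.

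**Proposition 5 (Budget for larger tilts).** *In the setting of Theorem 4, let $\varepsilon\ge0$ and let $\eta=\eta_d\in[d^{-1/2},1/4]$. With probability tending to one, $\kappa(\eta)=\log(m\eta)+O_\delta(\log\log d)$.*

Thus a relative displacement of about $(\log m)/\sqrt d$ realizes every tilt of size at most $1/4$, on either side of the transition. Appendix C.3 gives the proof.

**Trained readouts.** The three checkpoints studied by Anonymous (2026) have $m/d^2\approx0.15$, $0.05$, and $0.19$. These ratios are below $1/4$, but trained rows are not Gaussian, and we have not tested whether they lie on ellipsoids. The intervals in Theorem 2 may also be very short when $\varepsilon/\|h_0\|^2$ is small.

**What the cost measures.** We charge the KL of the emitted token's law at one context. If the cost is instead $\int D_{\rm KL}(p_h\|p_0)\,d\mu$, strict convexity shows that equality with the benchmark forces $p_h=q_\lambda$ almost surely. The deterministic obstruction then remains.

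## 6 CONCLUSION

For randomized interventions, a quadratic condition on the readout replaces the linear range condition on the score. Rows on an ellipsoid permit exact minimum-KL steering of every score at every positive budget, over an interval determined by the degree of the score. Gaussian readouts lose this property at $m\sim d^2/4$. Beyond that size, exact steering of all scores requires a logarithmically large logit budget, even for arbitrarily small increases.

## A CERTIFICATES, ELLIPSOIDS, AND THE DEGREE LAW

For $r<\tau$, the derivative of $N_\varepsilon$ has norm at most $1/(\tau-r)$ on $\mathcal D_r$. Hence

$$\|\theta\|\le r/(\tau-r)\qquad(\theta\in\Theta_r).\tag{4}$$

If $\varepsilon>0$, then $N_\varepsilon$ is a diffeomorphism onto the open unit ball. In that case $\Theta_r$ contains a ball of radius $cr$ about zero for small $r$.

Let $\mathcal A=\{Wa+b\mathbf 1:a\in\mathbb R^d,\,b\in\mathbb R\}$. We write $\equiv$ for equality modulo $\mathcal A$.

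### A.1 Proof of Lemma 1

The convex cone $\mathcal L_r$ contains $\mathbf 1$, and its nonzero supporting functionals at $\mathbf 1$ are exactly the certificates. Thus $\mathbf 1$ is interior if and only if no certificate exists. In that case $r$ is universal by (2).

Suppose $\gamma$ is a certificate. Choose $j$ with $\gamma_j<0$, let $f$ be the indicator of $j$, and put $V_0=p_0(j)(1-p_0(j))$. Then

$$\langle\gamma,q_\lambda/p_0\rangle=\gamma_j\Delta/V_0,$$

whereas $\langle\gamma,q/p_0\rangle\ge0$ for every attainable $q$. Hence $\|q-q_\lambda\|_1\ge c_1\Delta$ for a constant $c_1>0$, and $r$ is not universal. By (1) and Pinsker's inequality, the excess is at least $c_1^2\Delta^2/2$. The $\chi^2$ bound $\mathcal I(\Delta)\le\Delta^2/V_0$ completes the proof. □

We record one consequence. If $r$ is universal, then $\mathbf 1\pm te_1\in\mathcal L_r$ for some $t>0$. Averaging the two representing measures gives a measure $\nu$ on $\Theta_r$ with

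$$\int e^{W\theta}\,d\nu=\mathbf 1,\qquad\nu(\Theta_r\setminus\{0\})>0.\tag{5}$$

### A.2 The upper bound in Theorem 2

Let $k=\deg f$. Choose $y\in\mathbb R^m$ with $\langle y,f\rangle=1$ that annihilates the row evaluations of all polynomials of degree less than $k$. Taylor expansion and (4) give $|\langle y,e^{W\theta}\rangle|\le Cr^k$ on $\Theta_r$. There is also $\lambda_0\in(0,1]$ with $\langle y,e^{\lambda f}\rangle\ge\lambda/2$ for $0\le\lambda\le\lambda_0$.

A measure representing $e^{\lambda f}$ with $\lambda\le1$ has bounded mass, because $\|\theta\|\le2$ on $\Theta_r$. Every attainable $\lambda\le\lambda_0$ therefore satisfies $\lambda\le C'r^k$. Once $C'r^k<\lambda_0$, this gives $\lambda_r(f)\le C'r^k$, proving part 1.

### A.3 Exact construction on an ellipsoid

Write $w_i=\bar w+Tx_i$, with $T$ invertible and $\|x_i\|=1$. Let $\sigma$ be uniform probability on the unit sphere. For a spherical harmonic $Y$ of degree $l$ and a unit vector $x$, the Funk–Hecke formula gives

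$$\int e^{\rho\langle x,v\rangle}Y(v)\,d\sigma(v)=\beta_l(\rho)Y(x),\qquad\beta_l(\rho)=\Gamma(\tfrac d2)\sum_{j\ge0}\frac{(\rho/2)^{l+2j}}{j!\,\Gamma(j+l+\frac d2)}\ge c_l\rho^l.\tag{6}$$

Choose $P$ of degree $k=\deg f$ with $P(x_i)=f_i$, and let $t_0,\dots,t_n$ be the distinct values of $f$. Newton interpolation of $t\mapsto e^{\lambda t}$ gives

$$G_\lambda(x)=\sum_{j=0}^na_j(\lambda)\prod_{s<j}(P(x)-t_s),\qquad G_\lambda(x_i)=e^{\lambda f_i}.$$

For $0\le\lambda\le1$, the divided differences satisfy $a_0=1+O(\lambda)$ and $a_j=O(\lambda^j)$. The $j$th term has degree at most $jk$. The harmonic decomposition $G_\lambda=\sum_{l=0}^{nk}Y_l$ on the sphere therefore satisfies

$$Y_0=1+O(\lambda),\qquad\|Y_l\|_\infty=O(\lambda^{\lceil l/k\rceil})\quad(l\ge1).$$

Set $\phi=\sum_lY_l/\beta_l(\rho)$. If $\rho,t\in(0,1]$ and $\lambda\le t\rho^k$, each term with $l\ge1$ is $O(t)$, uniformly in $\rho$. For a small fixed $t$, the constant term is at least $1/(2\beta_0(1))$, so $\phi>0$.

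Push the measure $\phi\,d\sigma$ forward by $\theta=\rho T^{-\top}v$ and multiply it by $e^{-\langle\bar w,\theta\rangle}$. By (6), the result represents $e^{\lambda f}$. It is supported in $\Theta_r$ when $\rho$ is a small fixed multiple of $r$. Hence $\lambda_r(f)\ge cr^k$.

### A.4 Necessity of the ellipsoid

Assume the two-sided estimate and take $f_i=-\|w_i\|^2$. If $f$ is constant, the rows lie on a sphere. Otherwise $\deg f\le2$, so $\lambda=tr^2$ is attainable for a fixed $t>0$ and all small $r$.

Let $\nu_r$ represent $e^{\lambda f}$, and set $Q_r=\frac12\int\theta\theta^\top d\nu_r=O(r^2)$. Taylor expansion gives

$$\lambda f\equiv(w_i^\top Q_rw_i)_i+O(r^3).$$

Divide by $\lambda$ and pass to a convergent subsequence. We obtain $f\equiv(w_i^\top Qw_i)_i$ with $Q\succeq0$. The matrix $Q+I$ then defines an ellipsoid through the rows, completing part 2.

For part 3, suppose $r_*=0$. Define $Q_r$ as above, now using the measures in (5). Then $Q_r\neq0$ and

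$$0\equiv(w_i^\top Q_rw_i)_i+O(r\operatorname{tr}Q_r).$$

Normalizing by the trace and taking a limit gives a polynomial $P(w)=w^\top Qw+\langle a,w\rangle+b$ that vanishes on the rows, with $0\neq Q\succeq0$. It remains to exclude degeneracy for almost every $W$.

Affinely independent rows lie on a sphere, so we may assume that $m>d+1$ and the rows affinely span $\mathbb R^d$. Then $P$ takes a negative value, since otherwise its zero set would be a proper affine subspace.

Let $\mathcal M_k$ be the manifold of convex quadratics that take a negative value and whose quadratic part has rank $k$. Such a quadratic has a nonzero gradient at each zero. Thus zero is a regular value of $(W,P)\mapsto(P(w_i))_i$ on $\mathbb R^{m\times d}\times\mathcal M_k$. By parametric transversality, for almost every $W$ and all $k$, zero is also a regular value of $P\mapsto(P(w_i))_i$ on $\mathcal M_k$.

Fix such a $W$, and suppose no ellipsoid exists. The subspace $\{S=S^\top:(w_i^\top Sw_i)_i\in\mathcal A\}$ misses the open positive definite cone. By separation, its orthogonal complement contains a nonzero matrix

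$$Z=\sum_iy_iw_iw_i^\top\succeq0,\qquad y\perp\mathcal A.$$

Since $\operatorname{tr}(ZQ)=0$, we have $ZQ=0$. Every tangent vector to $\mathcal M_{\operatorname{rank}Q}$ at $P$ has quadratic part $XQ+QX^\top$ for some $X$. Hence $y\ne0$ annihilates the image of the derivative, contradicting regularity. This proves Theorem 2. □

### A.5 Proof of Proposition 3

Let $s_0,\dots,s_d$ be the vertices of a regular simplex with mean zero and identity covariance. For $Q\succ0$, define

$$\Phi_\rho(Q,a,b)_i=b+\langle a,w_i\rangle+\rho^{-2}\log\Big(\frac1{d+1}\sum_je^{\rho\langle w_i,(2Q)^{1/2}s_j\rangle}\Big).$$

This map extends smoothly to $\rho=0$, where it equals $b+\langle a,w_i\rangle+w_i^\top Qw_i$. By assumption, $\Phi_0$ has a surjective derivative and a zero with $Q\succ0$. The implicit function theorem solves $\Phi_\rho=g$ near that zero for all small $\rho$ and $g$.

Then $e^{\rho^2g}$ is a positive combination of the $d+1$ vectors $e^{W\theta_j}$, where $\theta_j=\rho^2a+\rho(2Q)^{1/2}s_j$. A small fixed $\rho>0$ places every $\theta_j$ in $\Theta_r$, and varying $g$ covers a neighborhood of $p_0$.

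Conversely, mixtures of $n$ activations depend smoothly on $n(d+1)-1$ parameters. They cover an open subset of the simplex only if $n(d+1)\ge m$. □

## B LOWER BOUNDS FOR GAUSSIAN READOUTS

In Appendices B and C, $\rho=\kappa/\sqrt d$ for a deterministic $\kappa\in[1,(2/\delta)\log d]$. The notation $\tilde O(x)$ denotes a quantity bounded in absolute value by $Cx(\log d)^C$, where $C$ depends only on $\delta$. Probabilistic estimates hold with probability tending to one. We write $\hat{\mathbb E}$ for the average over the rows.

### B.1 The ellipsoid fitting input

For independent $x_1,\dots,x_n\sim\mathcal N(0,I_d)$, we use two results of Misiakiewicz & Wen (2026).

- **Existence** (their Theorem 1.3). If $\limsup n/d^2<1/4$, then with probability tending to one, some $S\succ0$ satisfies $x_i^\top Sx_i=d$ for all $i$.
- **Uniform risk gap** (described at their Eq. (8) and proved in their Section 4). Suppose $n/d^2\to\alpha\in(1/4,1/2)$. Let $C_0$ be a sufficiently large constant and $\varphi(t)=1-e^{-t^2}$. For some $c>0$, with probability tending to one,

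$$\frac1n\sum_i\varphi(x_i^\top Sx_i-\operatorname{tr}S-b)\ge c\quad\text{for all }S\succeq0,\ \|S\|_F=1,\ |b|\le C_0.\tag{7}$$

The first result and Theorem 2 prove Theorem 4(a). From the second, we derive bounded dual weights that also nearly annihilate linear functions.

**Lemma 6.** *If $m\ge(\frac14+\delta)d^2$, then with probability tending to one there is $y\in[-1,1]^m$ with*

$$\sum_iy_i=0,\qquad\frac1m\sum_iy_iw_iw_i^\top\succeq\frac{c_\delta}{\sqrt d}I,\qquad\Big\|\frac1m\sum_iy_iw_i\Big\|=\tilde O(d^{-1/2}).$$

*Proof.* Consider a block of $n=\lfloor(\frac14+\delta)d^2\rfloor$ rows. Since $\varphi(t)\le|t|$, the bound (7) holds with absolute loss. For $|b|>C_0$, that loss is at least $|b|-\|n^{-1}\sum_iw_iw_i^\top-I\|_F$. The squared norm here has mean $d(d+1)/n$ and vanishing variance, so it is below $4$ with probability tending to one. Taking $C_0\ge3$ and $c\le1$, we obtain

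$$\min_b\frac1n\sum_i|w_i^\top Sw_i-b|\ge c\|S\|_F\ge c\operatorname{tr}S/\sqrt d\qquad(S\succeq0).$$

The left side is the maximum of $n^{-1}\sum_iy_iw_i^\top Sw_i$ over $y\in[-1,1]^n$ with zero sum. The minimax theorem on $\{S\succeq0:\operatorname{tr}S=1\}$ gives one such $y$ with $n^{-1}\sum_iy_iw_iw_i^\top\succeq cd^{-1/2}I$. Choose the one of least Euclidean norm.

Apply this to $\lfloor m/n\rfloor$ disjoint blocks. Set $y=0$ on blocks without a solution and on leftover rows. By Markov's inequality, at least half the blocks have a solution with probability tending to one. This proves the first two claims.

The vector $y$ is unchanged when any row changes sign. Thus the cross terms in $\mathbb E\|\sum_iy_iw_i\|^2$ vanish, and this expectation is at most $md$. Markov's inequality gives the last claim. □

### B.2 Controlling the terms beyond degree two

Set $g_0=0$ and, for $t>0$,

$$g_t(x)=t^{-2}\big[e^{tx-t^2/2}-1-tx-\tfrac12t^2(x^2-1)\big].$$

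For a probability measure $\Pi$ on pairs $(t,v)\in[0,\rho]\times S^{d-1}$, and for $a\in\mathbb R^d$ and $b\in\mathbb R$, define

$$Q=\int vv^\top d\Pi,\qquad P(w)=b+\langle a,w\rangle+\tfrac12(w^\top Qw-1),\qquad R(w)=\int g_t(\langle w,v\rangle)\,d\Pi.$$

Here $\operatorname{tr}Q=1$. The Gaussian $L^2$ norm of $P$ is $V=(b^2+\|a\|^2+\|Q\|_F^2/2)^{1/2}$.

**Lemma 7.** *With probability tending to one, simultaneously for all $\Pi,a,b$,*

$$\hat{\mathbb E}|P|\ge V/10-\tilde O(\sqrt{d/m}),\qquad\hat{\mathbb E}|R|\le\rho V+\tilde O(m^{-1/2}+de^\kappa/m).\tag{8}$$

*Proof.* Let $s_i$ be independent uniform signs. For a function class $\mathcal F$, symmetrization and contraction (Ledoux & Talagrand, 1991) give

$$\mathbb E\sup_{F\in\operatorname{conv}\mathcal F}\big|\hat{\mathbb E}|F|-\mathbb E|F|\big|\le4\,\mathbb E\sup_{F\in\mathcal F}\Big|\frac1m\sum_is_iF(w_i)\Big|.\tag{9}$$

*The quadratic part.* Gaussian hypercontractivity gives $\|P\|_{L^4}\le3V$, so $\mathbb E|P|\ge V/9$ by Hölder's inequality. The function $P/(1+V)$ has the form $b'+\langle a',w\rangle+\langle Q',ww^\top-I\rangle$, where $|b'|$, $\|a'\|$, and the nuclear norm of $Q'$ are at most one. For this class, the right side of (9) is $O(\sqrt{d/m})$, by the standard covariance bound $\mathbb E\|\hat{\mathbb E}ww^\top-I\|=O(\sqrt{d/m})$. Markov's inequality gives

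$$\hat{\mathbb E}|P|\ge V/9-(1+V)\sqrt{d/m}\,\log d,$$

which implies the first estimate.

*The population remainder.* By orthogonality of Hermite polynomials,

$$\mathbb ER^2=\iint\sum_{k\ge3}\frac{(tt')^{k-2}\langle v,v'\rangle^k}{k!}\,d\Pi\,d\Pi\le\frac{\rho^2}2\|Q\|_F^2\le\rho^2V^2.$$

*Moderate projections.* With $H_3(x)=x^3-3x$, Taylor's formula in $t$ gives

$$g_t(x)=\frac t2\int_0^1(1-s)^2H_3(x-st)e^{stx-s^2t^2/2}\,ds,\qquad|g_t(x)|\le Ct(1+|x|^3)e^{t|x|}.\tag{10}$$

Let $L=\log d$. Define $\bar g_t$ by clipping the argument of $g_t$ to $[-L,L]$, and define $\bar R$ using $\bar g_t$. Gaussian tails give $\mathbb E|R-\bar R|\le Ce^{-L^2/8}\le1/m$.

By (10), $\bar g_t(x)$ is bounded by $\tilde O(d^{-1/2})$ and is $\tilde O(1)$-Lipschitz in $(t,x)$. Take a $1/m$-net of the pairs $(t,v)$, of size at most $(Cm)^{d+1}$. For $\mathcal F=\{\bar g_t(\langle\cdot,v\rangle)\}$, the maximal inequality for sign sums bounds the right side of (9) by

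$$\tilde O\big(d^{-1/2}\sqrt{d/m}+\sqrt d/m\big)=\tilde O(m^{-1/2}).$$

Markov's inequality gives $\hat{\mathbb E}|\bar R|\le\rho V+\tilde O(m^{-1/2})$, uniformly in $\Pi$.

*Large projections.* Let $W_J$ be the submatrix with rows in $J$. The Gaussian bound $\mathbb P(\|W_J\|>\sqrt d+\sqrt{|J|}+t)\le e^{-t^2/2}$ and a union bound give

$$\|W_J\|\le\sqrt d+3\sqrt{|J|\log m}\qquad\text{for all }J.$$

For a unit vector $v$, take $J=\{i:|\langle w_i,v\rangle|>L\}$. Then $L\sqrt{|J|}\le\|W_Jv\|$. Since $3\sqrt{\log m}\le L/2$, we obtain $\|W_Jv\|\le\sqrt d+\|W_Jv\|/2$. Together with the bound for singletons, this gives

$$\sum_{i\in J}\langle w_i,v\rangle^2\le4d,\qquad\rho\max_i\|w_i\|\le\kappa+1.\tag{11}$$

For $i\in J$ and $x=\langle w_i,v\rangle$, (10) now yields $|g_t(x)-\bar g_t(x)|\le C\kappa e^\kappa x^2$. Summing over $i$ and integrating against $\Pi$ gives $\hat{\mathbb E}|R-\bar R|\le C\kappa e^\kappa d/m$. This proves the second estimate. □

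### B.3 Lower bounds in Theorem 4

Let $r=\tau\rho/(1+\rho)$, so that $r\sqrt d/\tau=\kappa+o(1)$ and $\|\theta\|\le\rho$ on $\Theta_r$ by (4). Suppose $r$ is universal, and take $\nu$ from (5). Put

$$M=\int\|\theta\|^2e^{\|\theta\|^2/2}d\nu>0,\qquad a=M^{-1}\int\theta e^{\|\theta\|^2/2}d\nu.$$

Let $\Pi$ be the law of $(\|\theta\|,\theta/\|\theta\|)$ under $M^{-1}\|\theta\|^2e^{\|\theta\|^2/2}d\nu$. For a suitable $b$, the definition of $g_t$ gives

$$M^{-1}\Big(\int e^{\langle w,\theta\rangle}d\nu-1\Big)=P(w)+R(w).$$

The left side vanishes at every row, so $\hat{\mathbb E}|P|=\hat{\mathbb E}|R|$. Since $\rho\to0$, Lemma 7 implies

$$V=\tilde O(\sqrt{d/m}+de^\kappa/m).\tag{12}$$

Below, $B$ is a sufficiently large constant depending on $\delta$.

*Part (c).* Take $e^\kappa=(m/d)(\log d)^{-B}$. Then (12) gives $V=o(1)$. When $\varepsilon=0$, however, $\|z_0+\theta\|=\|z_0\|=1$, so $\langle\theta,z_0\rangle=-\|\theta\|^2/2$. Thus $\langle a,z_0\rangle=-1/2$ and $V\ge1/2$, a contradiction.

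*Part (b).* Take $e^\kappa=md^{-3/2}(\log d)^{-B}$. Then (12) gives $V=\tilde O(d^{-1/2})$, and (8) gives $\hat{\mathbb E}|R|=o(d^{-1/2})$. The weights of Lemma 6 give

$$\hat{\mathbb E}|P|\ge\frac1m\sum_iy_iP(w_i)\ge\frac{c_\delta}{2\sqrt d}-V\,\tilde O(d^{-1/2})=\frac{c_\delta}{2\sqrt d}-\tilde O(1/d).$$

This contradicts $\hat{\mathbb E}|P|=\hat{\mathbb E}|R|$. In both cases, $\kappa_*\ge\kappa-o(1)$. □

## C MATCHING CONSTRUCTIONS

Let $x_i$ be the projection of $w_i$ onto $h_0^\perp$, and set $v_i=x_i/\|x_i\|$. Take $r=\tau\rho/\sqrt{1-\rho^2}$, so that again $r\sqrt d/\tau=\kappa+o(1)$. For every $\varepsilon\ge0$, the activations $h_0\pm rv_j$ correspond to

$$\theta=\pm\rho v_j-\zeta z_0,\qquad\zeta=1-\sqrt{1-\rho^2}=\tilde O(1/d).$$

Averaging the two signs shows that $\mathcal L_r$ contains each column of the matrix

$$U_{ij}=e^{-\zeta\langle w_i,z_0\rangle}\cosh(\rho\langle x_i,v_j\rangle).$$

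Gaussian tails and a union bound give, for all $i\ne j$,

$$\|x_i\|^2=d+\tilde O(\sqrt d),\qquad\langle w_i,z_0\rangle=\tilde O(1),\qquad\langle x_i,v_j\rangle=\tilde O(1).\tag{13}$$

With $D=e^\kappa/2$, it follows that $U_{ii}=D+\tilde O(D/\sqrt d)+O(1)$ and $U_{ij}=1+\tilde O(1/d)$.

Every certificate satisfies $U^\top\gamma\ge0$. To exclude certificates, it suffices to find an invertible matrix $K$ and a strictly positive vector $\nu$ such that

$$K\nu\in\mathbb R\mathbf 1,\qquad K^\top\gamma=U^\top\gamma\ \text{ for every certificate }\gamma.\tag{14}$$

Indeed, $\langle\nu,K^\top\gamma\rangle=0$ then forces $K^\top\gamma=0$ and hence $\gamma=0$.

### C.1 Upper bound in Theorem 4(c)

Take $K=U-\mathbf 1\mathbf 1^\top$. Whenever $D\ge(m/d)(\log d)^B$, the entry estimates give

$$\|K/D-I\|_{\infty\to\infty}=o(1).\tag{15}$$

Thus $K$ is invertible, and every entry of $\nu=DK^{-1}\mathbf 1$ is $1+o(1)$. Condition (14) holds, so $r$ is universal. Taking $D=(m/d)(\log d)^B$ proves the bound.

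### C.2 Upper bound in Theorem 4(b)

Take $D=md^{-3/2}(\log d)^B$. Because $\varepsilon>0$, zero is interior to $\Theta_r$. For any certificate, zero minimizes $\theta\mapsto\langle\gamma,e^{W\theta}\rangle$ on this set, so $W^\top\gamma=0$. We may therefore use

$$K_{ij}=U_{ij}-1-\rho^2/2+\zeta\langle w_i,z_0\rangle$$

in (14). Let $G_{ij}=\langle x_i,v_j\rangle^2-1$ for $i\ne j$, and let $G_{ii}=0$. By (13), $K_{ij}=\frac12\rho^2G_{ij}+\tilde O(d^{-2})$ off the diagonal. Since $1/4\le m/d^2\le D/\sqrt d$, we have

$$K=DI+\tfrac12\rho^2G+E,\tag{16}$$

where every absolute row sum and column sum of $E$ is $\tilde O(D/\sqrt d)$.

*Invertibility.* Fix $j\ne k$ and condition on $v_j,v_k$. Then $(G^\top G)_{jk}$ is a Gaussian polynomial of degree four, with mean $2(m-2)\langle v_j,v_k\rangle^2$ and variance $O(m)$. Hypercontractive tail bounds, a union bound, and (13) give

$$(G^\top G)_{jk}=\tilde O(m/d+\sqrt m)=\tilde O(m/d).$$

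The diagonal entries of $G^\top G$ are $\tilde O(m)$. Bounding its row sums yields $\|G\|=\tilde O(m/\sqrt d)$. Hence $\|\rho^2G\|=\tilde O(md^{-3/2})=o(D)$ for large $B$. By (16), $K$ is invertible and $\|K^{-1}\|\le2/D$.

*An approximate solution.* Define

$$\xi_i=\frac{m\rho^2}{2D}\Big(\frac{\|x_i\|^2}{d-1}-1\Big),\qquad\bar\xi=\frac1m\sum_i\xi_i,\qquad\omega_i=1-\xi_i+\bar\xi.$$

Then $\|\xi\|_\infty=\tilde O(md^{-3/2}/D)=o(1)$ and $\sum_i\omega_i=m$. These weights depend only on the norms $\|x_j\|$, which are independent of the directions.

Condition on norms satisfying (13) and on $v_i$. The variables $G_{ij}$, $j\ne i$, are then independent, with mean $\|x_i\|^2/(d-1)-1$ and bounded subexponential norms. Bernstein's inequality and a union bound give

$$\tfrac12\rho^2(G\omega)_i=D\xi_i+\tilde O(\sqrt m/d)\qquad\text{for all }i.$$

Since $\sqrt m/d\le2m/d^2\le2D/\sqrt d$, equation (16) yields

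$$K\omega=D(1+\bar\xi)\mathbf 1+e,\qquad\|e\|_\infty=\tilde O(D/\sqrt d).$$

*Exact correction.* Put $u=K^{-1}e$, so that $\|u\|=\tilde O(\sqrt{m/d})$. Each row of $G$ has Euclidean norm $\tilde O(\sqrt m)$. Applying Cauchy–Schwarz to $Gu$ in the identity $Du=e-\frac12\rho^2Gu-Eu$ gives

$$\|u\|_\infty\le\tilde O(d^{-1/2})+\tilde O(md^{-3/2}/D)+\tilde O(d^{-1/2})\|u\|_\infty.$$

Thus $\|u\|_\infty=o(1)$ for large $B$. The vector $\nu=\omega-u$ is strictly positive and satisfies $K\nu=D(1+\bar\xi)\mathbf 1$. By (14) and Lemma 1, $r$ is universal. This completes the proof of Theorem 4. □

### C.3 Proof of Proposition 5

For the upper bound, take $D=8m\eta$ and $K=U-\mathbf 1\mathbf 1^\top$, so that (15) holds. Given $\|g\|_\infty\le\eta$, define

$$\nu(t)=DK^{-1}\big(\mathbf 1+t(e^g-\mathbf 1)\big),\qquad0\le t\le1/(2\eta).$$

Since $\|e^g-\mathbf 1\|_\infty\le1.2\eta$, all entries of $\nu(t)$ lie in $[1/4,2]$. The continuous function $t\mapsto1+\sum_j\nu_j(t)/D$ therefore takes values in $[1,1+1/(4\eta)]\subset[0,1/(2\eta)]$, so it has a fixed point $t\ge1$. At this point $U\nu(t)=Dt\,e^g$, and hence $e^g\in\mathcal L_r$. This gives $\kappa(\eta)\le\log(16m\eta)+o(1)$.

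For the lower bound, take $e^\kappa=m\eta(\log d)^{-B}$ and $r=\tau\rho/(1+\rho)$. Fix a vector $s$ with $\lfloor m/2\rfloor$ entries equal to each of $1$ and $-1$, and any remaining entry zero. Then $\langle s,e^{\eta s}\rangle\ge(m-1)\eta$.

Write $\theta\in\Theta_r$ as $\|\theta\|v$ with $\|v\|=1$. Taylor's theorem, the Gaussian bound $\|W^\top s\|=\tilde O(\sqrt{md})$, and (11) give

$$|\langle s,e^{W\theta}\rangle|\le\rho\|W^\top s\|+\rho^2\sum_i\langle w_i,v\rangle^2e^{\rho|\langle w_i,v\rangle|}=\tilde O(\sqrt m+m/d+e^\kappa)=o(m\eta).$$

By Jensen's inequality, $\hat{\mathbb E}e^{\langle w,\theta\rangle}\ge e^{-\rho\|\hat{\mathbb E}w\|}\ge1/2$. A measure representing $e^{\eta s}$ would therefore have mass at most $3$, which would give $\langle s,e^{\eta s}\rangle=o(m\eta)$. This contradiction proves the lower bound. □
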